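\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\nw}[1]{\norm{#1}_{\mathsf{w}}}
\newcommand{\nws}[1]{\norm{#1}_{\mathsf{w}*}}
\newcommand{\nx}[1]{\norm{#1}_{\mathsf{x}}}
\newcommand{\nxs}[1]{\norm{#1}_{\mathsf{x}*}}
\newcommand{\Cpub}{C_{\mathrm{pub}}}
\newcommand{\Cloc}{C_{\mathrm{loc}}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Hidden-State Quantization and the Optimal Communication Cost of Learning Linear Models}
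\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ examples are spread over $m$ nodes, an $\ell_1$-bounded linear model with $\ell_q$-bounded features can be learned at the centralized rate with communication that is logarithmic in the dimension.
The best known protocol, by Acharya, De Sa, Foster, and Sridharan, sends $\tilde O(m^{2q-1}+N)$ bits, and its authors asked for matching upper and lower bounds.
We show that the answer in high dimension is $\tilde\Theta(m^{q/2}+N^{q/(q+2)})$ for every fixed $q\geq 2$, and we determine the cost for every dimension and accuracy.
In our algorithm, each node quantizes the difference between its local model and a shared hidden state.
For general smooth feature norms, we characterize the cost of training by a shattering dimension.
The lower bounds allow unlimited interaction and arbitrary predictors.
\end{abstract}

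\section{Introduction}

\IEEEPARstart{H}{igh-dimensional} models can often be learned from far fewer examples than they have parameters.
If the examples are collected at different nodes, transmitting even one of them may exceed the communication budget.
It is then natural to ask how many bits the nodes must exchange to learn as well as a single machine that holds all the data.

Acharya, De Sa, Foster, and Sridharan \cite{ADFS} study this question for linear models in $\R^d$ with Lipschitz losses, $m$ nodes, and $N$ examples.
For $\ell_1$-bounded weights and $\ell_\infty$-bounded features, they show that the communication must grow nearly linearly in $d$.
Their main result is that for $\ell_q$-bounded features, $2\le q<\infty$, excess risk $O(N^{-1/2})$ is attainable with $\tilde O(m^{2q-1}+N)$ bits.
For $\ell_2$-bounded weights and features, they use $\tilde O(mN)$ bits.
They ask for matching upper and lower bounds in terms of $m$, $N$, $\log d$, and $q$, and they ask which properties of a class make sublinear communication possible.

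To our knowledge, later work has not answered these questions.
The precision needed per stochastic gradient is determined in \cite{MT}, but only for dual pairs of norms, where it is of order $d$ for $\ell_1$- or $\ell_2$-bounded weights.
Optimal regret for contractive compressors is obtained in \cite{YLZ, YYJWZ}.
That regret scales as $\omega^{-1/2}$ in the compression parameter $\omega$, and a $b$-bit compressor has $\omega=O(b/d)$.

Our starting point is the multi-kernel algorithm of Ortega and Jafarkhani \cite{OJ}, which builds on \cite{KSJ}; see also \cite{DIANA}.
There, nodes never quantize a model.
They quantize its difference from a hidden state, which the sender and the receivers all rebuild from past messages.
In contrast, \cite{ADFS} compresses the whole model at each node.
The analysis in \cite{OJ} needs a contractive compressor, and we remove this requirement.
A learner that starts at the hidden state earns a regret credit that is quadratic in the difference it must send.
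This credit pays for a quantizer that is accurate only in $\ell_\infty$.

As a result, the cost of excess risk $O(N^{-1/2})$ in high dimension is
\begin{equation*}
\tilde\Theta\big(m^{q/2}+N^{q/(q+2)}\big) \text{ bits}.
\end{equation*}
Both terms of \cite{ADFS} improve polynomially.
For example, at $q=2$, $m^3+N$ becomes $m+\sqrt N$.
We also show that their $\ell_2$ protocol is optimal up to logarithms, and we answer their second question for $\ell_1$-bounded weights and smooth feature norms.

Several of our tools come from elsewhere.
Feeding model differences to an outer optimizer is common in federated learning \cite{Reddi}.
Our quantizer is a randomized multilevel estimator \cite{RG}, a device applied to compression in \cite{ZHL}.
The final model is rounded by a stratified form of the Maurey sampling used in \cite{ADFS}.
The lower bounds adapt the hide-and-seek problem \cite{Shamir}, the truncation and data processing arguments of \cite{BGMNW}, and the Fisher information method of \cite{BHO, BO}.

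\section{Problem formulation}

Consider $m$ nodes, where Node $j$ holds a sample $S_j$ of $n$ examples $(x^j_t,y^j_t)$, and let $N=mn$.
The examples are i.i.d.\ from an unknown distribution.
Weights lie in the unit ball $\calW$ of a norm $\nw{\cdot}$ on $\R^d$, and features lie in the unit ball $\calX$ of a norm $\nx{\cdot}$.
The dual norms are $\nws{\cdot}$ and $\nxs{\cdot}$.
We normalize so that $\max_{w\in\calW,\,x\in\calX}\ip{w}{x}=1$, which gives
\begin{equation}\label{eq:norms}
\nws{g}\le\nx{g}, \qquad \nxs{w}\le\nw{w}.
\end{equation}
The \emph{$\ell_1/\ell_q$ case} is $\nw{\cdot}=\norm{\cdot}_1$ and $\nx{\cdot}=\norm{\cdot}_q$.

The nodes know a link function $\phi(a,y)$ that is convex and $1$-Lipschitz in $a$.
The excess risk of a predictor $f:\calX\to\R$ is
\begin{equation*}
\mathcal{E}(f)=\E\,\phi(f(x),y)-\min_{w\in\calW}\E\,\phi(\ip{w}{x},y).
\end{equation*}

As in \cite{ADFS}, messages are broadcast and each bit is counted once.
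The transcript $\Pi$ consists of these bits and any public coins.
Its current contents determine who speaks next and when the protocol stops.
The cost of a protocol is its expected number of bits under the worst distribution.
We define $\Cpub(\eps)$ as the least cost at which, for every link, $\E\,\mathcal{E}(f)\le\eps$ can be guaranteed with $f$ computed from $\Pi$.
This is the quantity studied in \cite{ADFS}.
To separate training from publishing, we define $\Cloc(\eps)\le\Cpub(\eps)$ in the same way, except that a node named by $\Pi$ computes $f$ from $\Pi$ and its own sample.
We write
\begin{equation*}
M=\frac{1}{n\eps^2},
\end{equation*}
so that $M$ is of order $m$ when $\eps$ is of order $N^{-1/2}$.
The notation $\tilde\Theta$ hides constants and powers of $\log(2dN)$, both of which may depend on $q$.

We now describe the quantizer $Q$, which has a parameter $\kappa\ge1$.
Let $L=\max\{1,\lceil\frac12\log_2m\rceil\}$, so $\sqrt m\le 2^L\le2\sqrt m$.
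For $\ell=1,\ldots,L$, fix a codebook of at most $2^{H_\ell}$ points of $\calX$, with $H_\ell$ an integer, such that every point of $\calX$ is within $2^{-\ell}$ of a codeword in $\nws{\cdot}$.
In the $\ell_1/\ell_q$ case, one can round each coordinate toward zero to a multiple of $2^{-\ell}$, which leaves at most $2^{q\ell}$ non-zero entries.

Given $\theta$ with $\nx{\theta}\le2$, let $a\ge0$ be the least integer such that $r=2^a/\sqrt m\ge\nx{\theta}$.
Let $c_\ell$ be a level-$\ell$ codeword nearest to $\theta/r$, and let $c_0=0$.
Draw $U$ uniformly from $[0,1]$ and set
\begin{equation}\label{eq:quantizer}
Q(\theta)=r\sum_{\ell=1}^L\frac{\mathbf{1}\{U\le\pi_\ell\}}{\pi_\ell}(c_\ell-c_{\ell-1}),
\qquad \pi_\ell=\min\{1,\,9\kappa L^24^{-\ell}\}.
\end{equation}
The levels with $U\le\pi_\ell$ form an initial segment.
The message contains $a\le L+1$, the length of this segment, and its codewords.
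Its expected length is at most
\begin{equation}\label{eq:bits}
b=2\lceil\log_2(L+2)\rceil+9\kappa L^2\sum_{\ell=1}^L4^{-\ell}H_\ell .
\end{equation}
The mean of $Q(\theta)$ is $\bar\theta=rc_L$, and
\begin{equation}\label{eq:Qbound}
r^2\le4\nx{\theta}^2+\frac1m,\qquad
\nx{\bar\theta}\le r,\qquad
\nws{\theta-\bar\theta}\le\frac{r}{\sqrt m},\qquad
\E\nws{Q(\theta)-\bar\theta}^2\le\frac{r^2}{\kappa}.
\end{equation}
The first three bounds hold by construction.
For the last, note that $\nws{c_\ell-c_{\ell-1}}\le3\cdot2^{-\ell}$.
A level with $\pi_\ell=1$ adds no noise, and any other level adds noise of root mean square at most $3r2^{-\ell}/\sqrt{\pi_\ell}=r/(L\sqrt\kappa)$.
Minkowski's inequality gives the claim.

\section{Algorithm and Regret Analysis}

In Algorithm~\ref{alg:main}, the nodes speak once each, in order.
All of them know the sum $\sigma_{j-1}$ of the messages sent before Node $j$, and from it they compute the hidden state $h_j$.
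Node $j$ makes one pass over its examples, with a regularizer $R$ centered at $h_j$.
It then maps the difference between its last model and $h_j$ to the dual space, quantizes it, and broadcasts the result.
We write $\calL^j_t(w)=\phi(\ip{w}{x^j_t},y^j_t)$ and
\begin{equation*}
R(w)=\tfrac12\nxs{w}^2,\qquad \Psi(w)=16\big(KR(w)+\psi(w)/\kappa\big),
\end{equation*}
where $K$, $\psi$, and $\kappa$ are specified in the assumptions below.

\begin{algorithm}[htbp]
\caption{Hidden-State Learning at Node $j$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Form $\sigma_{j-1}=\sum_{i<j}Q(\theta_i)$ from the earlier messages.
\STATE Compute the hidden state $h_j=\arg\max_{h\in\calW}\{\ip{\sigma_{j-1}}{h}-\Psi(h)\}$.
\STATE Set $v^j_1=h_j$ and $G_0=0$.
\FOR{$t=1,\ldots,n$}
\STATE Take $g^j_t\in\partial\calL^j_t(v^j_t)$ and set $G_t=G_{t-1}+g^j_t$.
\STATE Set $v^j_{t+1}=\arg\min_{v\in\calW}\{\eta\ip{G_t}{v}+R(v-h_j)\}$.
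\ENDFOR
\STATE Set $\theta_j=\nabla R(v^j_{n+1}-h_j)$ and broadcast $Q(\theta_j)$, using a fresh $U$ in \eqref{eq:quantizer}.
\end{algorithmic}
\end{algorithm}

The regret analysis uses neither the i.i.d.\ hypothesis nor the linear form of the model.
It rests on three assumptions.

\begin{assumption}\label{as:loss}
The losses $\calL^j_t$ are convex, have subgradients in $\calX$, and are independent of the coins of the quantizer.
\end{assumption}

\begin{assumption}\label{as:smooth}
The feature norm is smooth, in the sense that $R$ is differentiable and $(1/K)$-strongly convex with respect to $\nxs{\cdot}$ for some $K\ge1$.
\end{assumption}

\begin{assumption}\label{as:psi}
There is a continuous $\psi:\calW\to[0,\kappa]$ that is $1$-strongly convex with respect to $\nw{\cdot}$.
\end{assumption}

For $1<p\le2$, the function $\frac12\norm{\cdot}_p^2$ is $(p-1)$-strongly convex with respect to $\norm{\cdot}_p$ \cite{KST}.
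Hence, $\ell_q$ features satisfy Assumption~\ref{as:smooth} with $K=q-1$.
For $\ell_1$ weights, take $p$ conjugate to $\max\{2,\ln d\}$, so that $\norm{w}_1\le e\norm{w}_p$.
Then $\psi(w)=e^2\norm{w}_p^2/(2p-2)$ satisfies Assumption~\ref{as:psi} with $\kappa=O(\log 2d)$.

\begin{thm}\label{thm:regret}
Under Assumptions \ref{as:loss}, \ref{as:smooth}, and \ref{as:psi}, Algorithm~\ref{alg:main} with $\eta=9/\sqrt N$ satisfies
\begin{equation*}
\E\sum_{j=1}^m\sum_{t=1}^n\big(\calL^j_t(v^j_t)-\calL^j_t(w)\big)\le10K\sqrt N
\end{equation*}
for every $w\in\calW$.
Each node sends at most $b$ bits in expectation, where $b$ is given by \eqref{eq:bits} and does not depend on $n$.
\end{thm}

The proof has two parts.
Lemma~\ref{lem:local} extracts the quadratic credit from the local pass, and Lemma~\ref{lem:hidden} shows that this credit covers the errors of the hidden state.
Both use the following standard fact \cite{KST}.
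If $F$ is continuous and $\mu$-strongly convex on $\calW$ with respect to a norm $\norm{\cdot}$, then $F^*(\sigma)=\max_{v\in\calW}\{\ip{\sigma}{v}-F(v)\}$ has the maximizer as its gradient, and
\begin{equation}\label{eq:conj}
F^*(\sigma+g)\le F^*(\sigma)+\ip{g}{\nabla F^*(\sigma)}+\frac{\norm{g}_*^2}{2\mu}.
\end{equation}

\begin{lemma}\label{lem:local}
For every $j$ and $w\in\calW$, we have $\nx{\theta_j}\le2$ and
\begin{equation*}
\eta\sum_{t=1}^n\big(\calL^j_t(v^j_t)-\calL^j_t(w)\big)\le\ip{\theta_j}{w-h_j}-\frac12\nx{\theta_j}^2+\frac{K\eta^2n}{2}.
\end{equation*}
\end{lemma}
\begin{proof}
Drop the index $j$ and write $v=v_{n+1}$.
Since $R$ is half a squared norm,
\begin{equation}\label{eq:dualmap}
\ip{\theta}{v-h}=\nxs{v-h}^2=\nx{\theta}^2,
\end{equation}
and \eqref{eq:norms} gives $\nx{\theta}\le2$.
Let $F=R(\cdot-h)$, so that $F^*(0)=0$ and $v_t=\nabla F^*(-\eta G_{t-1})$.
Summing \eqref{eq:conj} over the increments $-\eta g_t$ yields
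\begin{equation*}
\eta\sum_{t=1}^n\ip{g_t}{v_t}\le-F^*(-\eta G_n)+\frac{K\eta^2n}{2}
=\eta\ip{G_n}{v}+R(v-h)+\frac{K\eta^2n}{2}.
\end{equation*}
The optimality condition for $v$ is $\ip{\eta G_n+\theta}{w-v}\ge0$.
Therefore,
\begin{equation*}
\eta\sum_{t=1}^n\ip{g_t}{v_t-w}\le\ip{\theta}{w-h}-\ip{\theta}{v-h}+R(v-h)+\frac{K\eta^2n}{2}.
\end{equation*}
The claim follows from \eqref{eq:dualmap} and the convexity of the losses.
\end{proof}

\begin{lemma}\label{lem:hidden}
For every $w\in\calW$,
\begin{equation*}
\E\sum_{j=1}^m\Big(\ip{\theta_j}{w-h_j}-\frac12\nx{\theta_j}^2\Big)\le41K.
\end{equation*}
\end{lemma}
\begin{proof}
On $\calW$, we have $0\le\Psi\le8K+16$.
Moreover, $\Psi$ is $16$-strongly convex in $\nxs{\cdot}$ and $(16/\kappa)$-strongly convex in $\nw{\cdot}$, and $h_j=\nabla\Psi^*(\sigma_{j-1})$.
Let $\E_j$ average over the coin of Node $j$ only.
We apply \eqref{eq:conj} twice: with $\nws{\cdot}$ to the zero-mean increment $Q(\theta_j)-\bar\theta_j$, and with $\nx{\cdot}$ to the increment $\bar\theta_j$.
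By \eqref{eq:Qbound},
\begin{equation*}
\E_j\Psi^*(\sigma_j)\le\Psi^*(\sigma_{j-1}+\bar\theta_j)+\frac{r_j^2}{32}
\le\Psi^*(\sigma_{j-1})+\ip{\bar\theta_j}{h_j}+\frac{r_j^2}{16}.
\end{equation*}
Sum over $j$, and use $\Psi^*(0)\le0$, $\Psi^*(\sigma_m)\ge\ip{\sigma_m}{w}-8K-16$, and $\E\sigma_m=\E\sum_j\bar\theta_j$.
This gives
\begin{equation*}
\E\sum_{j=1}^m\ip{\bar\theta_j}{w-h_j}\le8K+16+\E\sum_{j=1}^m\frac{r_j^2}{16}.
\end{equation*}
For the bias, \eqref{eq:Qbound} gives $\ip{\theta_j-\bar\theta_j}{w-h_j}\le2r_j/\sqrt m\le r_j^2/16+16/m$.
Finally, $r_j^2/8\le\frac12\nx{\theta_j}^2+1/(8m)$.
The left side of the lemma is thus at most $8K+32+1/8\le41K$.
\end{proof}

By the two lemmas, the expected regret is at most $41K/\eta+K\eta N/2\le10K\sqrt N$, which proves Theorem~\ref{thm:regret}.

\section{Communication bounds and conclusions}

We now show that Algorithm~\ref{alg:main} cannot be improved beyond logarithmic factors for $\ell_1$-bounded weights.
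Let $\fat(\delta)$ be the largest $k$ such that the projection of $\calX$ onto some $k$ coordinates contains $[-\delta,\delta]^k$.
Because $\calX$ is convex and symmetric, this is its fat-shattering dimension as a class of functions on $\{1,\ldots,d\}$.
Define the non-decreasing function
\begin{equation*}
\Gamma(M)=\sup\big\{M\delta^2\fat(\delta)\;:\;M^{-1/2}\le\delta\le1\big\},
\end{equation*}
with $\Gamma(M)=0$ for $M<1$.

\begin{thm}\label{thm:fat}
Let $\calW$ be the $\ell_1$ ball, let Assumption~\ref{as:smooth} hold, and let $20K/\sqrt N\le\eps\le1$.
For an absolute constant $c$,
\begin{equation*}
\frac16\,\Gamma\Big(\frac{M}{c\log 2m}\Big)-1\;\le\;\Cloc(\eps)\;\le\;c\,\Gamma\big(cK^2M+c\big)\log^6(2dN).
\end{equation*}
\end{thm}

\begin{thm}\label{thm:lq}
Fix $q\in[2,\infty)$. In the $\ell_1/\ell_q$ case, for all $m,n,d$ and $20(q-1)/\sqrt N\le\eps\le1$,
\begin{equation}\label{eq:main}
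1+\Cpub(\eps)=\tilde\Theta\Big(\min\big\{M^{q/2},\,Md^{1-2/q}\big\}+\min\big\{\eps^{-2q/(q+2)},\,d\big\}\Big).
\end{equation}
In the protocol attaining this bound, each node speaks at most once and the output lies in $\calW$.
\end{thm}

\begin{thm}\label{thm:l2}
If $\calW$ and $\calX$ are the $\ell_2$ ball and $\eps\le1/3840$, then $\Cpub(\eps)=\Omega(M\min\{\eps^{-2},d\})$.
\end{thm}

For $\eps$ of order $N^{-1/2}$ and large $d$, Theorem~\ref{thm:lq} gives $\tilde\Theta(m^{q/2}+N^{q/(q+2)})$.
In the same regime, Theorem~\ref{thm:l2} gives $\Omega(mN)$, matching the $\tilde O(mN)$ protocol of \cite[Thm.~1]{ADFS}.

The proofs need three more lemmas.
Lemma~\ref{lem:round} compresses the final model, Lemma~\ref{lem:est} turns any learner into an estimator, and Lemma~\ref{lem:seek} bounds the cost of finding one informative feature among many.

\begin{lemma}\label{lem:round}
For $\norm{v}_1\le1$ and an integer $s\ge1$, there is a random $\tilde v$ with $\norm{\tilde v}_1\le1$, described by $O(\min\{s,d\}\log(2ds))$ bits, such that
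$\E\ip{\tilde v-v}{x}^2\le2s^{-1-2/q}$ whenever $\norm{x}_q\le1$.
\end{lemma}
\begin{proof}
Place consecutive intervals of lengths $|v_1|,\ldots,|v_d|$ in $[0,1]$.
Divide $[0,1]$ into $s$ equal cells and draw an independent uniform point in each.
A point in the $i$-th interval adds $\sign(v_i)e_i/s$ to $\tilde v$, and a point in no interval adds nothing.
Then $\E\tilde v=v$, and $s\tilde v$ is an integer vector of $\ell_1$ norm at most $s$, which gives the bit count.

A cell contained in one interval adds no variance.
Let $\omega_i$ be the expected number of points from the other cells that fall in the $i$-th interval.
An interval overlaps at most two such cells, so $\omega_i\le2$ and $\sum_i\omega_i\le s$.
By H\"older's inequality,
\begin{equation*}
s^2\,\E\ip{\tilde v-v}{x}^2\le\sum_i\omega_ix_i^2\le\Big(\sum_i\omega_i\Big)^{1-2/q}\Big(\sum_i\omega_i|x_i|^q\Big)^{2/q}\le2s^{1-2/q}.\qedhere
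\end{equation*}
\end{proof}

All our lower bounds use the scaled logistic link $\phi(a,y)=\frac{|y|}{2}\ln(1+e^{-2a/y})$, $y\neq0$, and one family of distributions.
Let $1\le k\le\fat(\delta)$.
After relabeling coordinates, for each $z\in\{\pm1\}^k$ there is $x(z)\in\calX$ whose first $k$ coordinates equal $\delta z$.
For $A>0$ and $u\in\R^k$ with $\norm{u}_2\le1/3$, the distribution $P_u$ draws $z$ uniformly and sets
\begin{equation*}
x=x(z),\qquad y=A\zeta,\qquad \Pr(\zeta=\pm1\mid z)=\frac{1\pm\tanh\ip{u}{z}}{2}.
\end{equation*}
Let $w_u=Au/\delta$, padded with zeros, so that $\ip{w_u}{x}=A\ip{u}{z}$.

\begin{lemma}\label{lem:est}
Every predictor $f$ determines a vector $\hat u$ such that $\norm{\hat u-u}_2^2\le64\,\mathcal{E}(f)/A$ under each $P_u$ with $w_u\in\calW$.
\end{lemma}
\begin{proof}
Let $T_u(z)=\tanh\ip{u}{z}$ and $T_f(z)=\tanh(f(x(z))/A)$, and take $L^p$ norms over uniform $z$.
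We have $\phi(a,A\zeta)=-\frac A2\ln\frac{1+\zeta\tanh(a/A)}{2}$.
Thus, the risk of $f$ minus that of $w_u$ is $A/2$ times an average binary divergence, and Pinsker's inequality gives
$\mathcal{E}(f)\ge\frac A4\norm{T_f-T_u}_{L^2}^2$.

For $u,u'$ in the ball of radius $1/3$ and $u_t=tu+(1-t)u'$,
\begin{equation*}
T_u(z)-T_{u'}(z)=\ip{u-u'}{z}-\int_0^1\ip{u-u'}{z}\tanh^2\ip{u_t}{z}\,dt.
\end{equation*}
By $|\tanh a|\le|a|$, H\"older's inequality, and the moment bound $\E\ip{v}{z}^6\le15\norm{v}_2^6$, the integral has $L^2$ norm at most $\frac{\sqrt{15}}{9}\norm{u-u'}_2$.
Hence, $\norm{T_u-T_{u'}}_{L^2}\ge\frac12\norm{u-u'}_2$.
Let $\hat u$ minimize $\norm{T_f-T_{u'}}_{L^2}$ over $u'$ in the ball.
The triangle inequality gives $\norm{\hat u-u}_2\le4\norm{T_f-T_u}_{L^2}$, and the lemma follows.
\end{proof}

For lower bounds, we may make all coins public.
We use two standard properties of a protocol of cost $C$, with information measured in nats.
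\begin{itemize}
\item[(P1)] Independent samples $S_1,\ldots,S_m$ remain independent given $\Pi$, because the inputs that produce a given transcript form a product set.
\item[(P2)] Independent functions $Y_1,Y_2,\ldots$ of the data satisfy $\sum_iI(Y_i;\Pi)\le I(S_1,\ldots,S_m;\Pi)\le C$, because the transcripts are prefix-free for each value of the coins.
\end{itemize}

\begin{lemma}\label{lem:seek}
Let $\calW$ be the $\ell_1$ ball, $\lambda=1+\sqrt{2\ln8m}$, and $M'=M/(2^{24}\lambda^2)$.
If $M'\delta^2\ge1$ and $1\le k\le\fat(\delta)$, then $\Cloc(\eps)+1\ge M'\delta^2k/6$.
\end{lemma}
\begin{proof}
Set $\rho=2^{10}\eps/\delta$, $A=\delta/\rho$, and $\beta=2\rho\lambda\sqrt n$.
Then $\beta^2=1/(4M'\delta^2)\le1/4$, and in particular $\rho\sqrt n\le1/4$.
Write $P_0$ for the law with $u=0$, and $P_i$ for the law with $u=\rho e_i$, which has $w_u=e_i$.
Take a protocol with cost $C$ and accuracy $\eps$.
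Under each of these laws, Lemma~\ref{lem:est} gives $\E\norm{\hat u-u}_2^2\le\rho^2/16$, so $\norm{\hat u-u}_2<\rho/2$ with probability at least $3/4$.
Let the node that holds $f$ append one bit stating whether $\norm{\hat u}_2<\rho/2$.
The laws of $\Pi$ under $P_0$ and $P_i$ are now at total variation distance at least $1/2$.

Let $Y_{ij}$ be the sum of $\zeta z_i$ over the examples of Node $j$.
Under $P_0$, the variables $Y_{ij}$ are independent.
The law of $S_j$ under $P_i$ has density proportional to $e^{\rho Y_{ij}}$ with respect to its law under $P_0$.
Under both laws, $|\E Y_{ij}|\le\sqrt n$, so by Hoeffding's inequality the event $B_{ij}=\{|Y_{ij}|\le\lambda\sqrt n\}$ has probability at least $1-1/(4m)$.
Define $\tilde P_i$ by drawing the $S_j$ independently, with densities
\begin{equation*}
\Lambda_{ij}=\begin{cases}e^{\rho Y_{ij}}/\,\E_0[e^{\rho Y_{ij}}\mid B_{ij}]&\text{on }B_{ij},\\1&\text{otherwise.}\end{cases}
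\end{equation*}
Given $B_{ij}$, the sample $S_j$ has the same law under $P_i$ and $\tilde P_i$.
The two laws therefore differ by at most $1/(4m)$ per node in total variation.
It follows that the laws of $\Pi$ under $P_0$ and $\tilde P_i$ are at distance at least $1/4$, and their divergence is at least $1/8$.

Let $a_{ij}=\E_0[\Lambda_{ij}\mid\Pi]-1$.
By (P1), the likelihood ratio of $\Pi$ is $\prod_j(1+a_{ij})$.
Since $\Lambda_{ij}\in[e^{-\beta},e^{\beta}]$, we have $a_{ij}\ge-1/2$, and so $-\ln(1+a_{ij})\le-a_{ij}+a_{ij}^2$.
Also, $\E_0a_{ij}=0$.
As $\Lambda_{ij}$ is a function of $Y_{ij}$, Pinsker's inequality gives
\begin{equation*}
\E_0a_{ij}^2\le\tfrac12(e^\beta-e^{-\beta})^2I_0(Y_{ij};\Pi)\le3\beta^2I_0(Y_{ij};\Pi).
\end{equation*}
Summing the divergences over $i$ and applying (P2),
\begin{equation*}
\frac k8\le-\sum_{i,j}\E_0\ln(1+a_{ij})\le3\beta^2(C+1).
\end{equation*}
Substituting the value of $\beta^2$ completes the proof.
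\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fat}]
The lower bound is Lemma~\ref{lem:seek}, optimized over $\delta$.
For the upper bound, run Algorithm~\ref{alg:main} on the first $m'=\lceil400K^2M\rceil\le m$ nodes.
Node $1$ also announces a uniform pair $(j,t)$, and Node $j$ outputs $v^j_t$.
Each $v^j_t$ is independent of the example $(x^j_t,y^j_t)$, so Theorem~\ref{thm:regret} bounds the expected excess risk by $10K/\sqrt{m'n}\le\eps/2$.

We have $\calX\subseteq[-1,1]^d$.
By \cite{ABCH}, there is an absolute constant $c_0\in(0,1)$ such that, for every $\delta\in(0,1]$, such a set contains a $\delta$-net in $\ell_\infty$ whose size has logarithm $O\big((1+\fat(c_0\delta))\log^2(2d/\delta)\big)$.
Use these nets as codebooks, and let $M''=4m'/c_0^2$.
For $\ell\le L$, the scale $c_02^{-\ell}$ is at least $(M'')^{-1/2}$, so $m'4^{-\ell}\fat(c_02^{-\ell})\le\Gamma(M'')$.
Our normalization gives $\fat(1)\ge1$, so also $m'\le\Gamma(M'')$.
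With $\kappa=O(\log2d)$, \eqref{eq:bits} yields a total of $O(\Gamma(M'')\log^6(2dN))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Here, $\fat(\delta)=\min\{d,\lfloor\delta^{-q}\rfloor\}$, so $\delta^2\fat(\delta)\le\min\{\delta^{2-q},d^{1-2/q}\}$.
This bound and the choice $\delta=\max\{M^{-1/2},d^{-1/q}\}$ show that, for $M\ge1$,
\begin{equation*}
\tfrac12\min\{M^{q/2},Md^{1-2/q}\}\le\Gamma(M)\le\min\{M^{q/2},Md^{1-2/q}\}.
\end{equation*}
Thus, Theorem~\ref{thm:fat} accounts for the first term of \eqref{eq:main} in both directions.
When $M<c\log2m$, that term is polylogarithmic and needs no lower bound.

To publish the model, the chosen node also broadcasts the rounding of $v^j_t$ from Lemma~\ref{lem:round}, with $s=\lceil(3/\eps)^{2q/(q+2)}\rceil$.
The link is $1$-Lipschitz, so the expected risk grows by at most $\sqrt2\,s^{-1/2-1/q}\le\eps/2$.
This proves the upper bound.

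It remains to show that the second term is necessary.
Let $k=\min\{d,\lfloor(9216\eps)^{-2q/(q+2)}\rfloor\}$.
If $k=0$, the term is a constant, so assume $k\ge1$.
Take $\delta=k^{-1/q}$ and $A=\delta/\sqrt k$, and draw $u$ uniformly from the Euclidean ball of radius $1/3$.
Then $\norm{w_u}_1\le\norm{u}_2\le1$, and Lemma~\ref{lem:est} gives $\E\norm{\hat u-u}_2^2\le1/144$.
For a protocol of cost $C$, Markov's inequality shows that, with probability at least $1/2$, both $\norm{\hat u-u}_2\le1/6$ and at most $4C$ bits are sent.
For each value of the coins, there are at most $2^{4C}$ transcripts this short.
Each determines $\hat u$, which is within $1/6$ of at most a $2^{-k}$ fraction of the ball.
Hence, $2^{4C-k}\ge1/2$, that is, $C\ge(k-1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
Let $\rho=1280\eps$, $k=\min\{d,\lfloor(3\rho)^{-2}\rfloor\}\ge1$, $\delta=k^{-1/2}$, and $A=1/(\rho k)$.
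Every $u\in[-\rho,\rho]^k$ has $\norm{u}_2\le1/3$ and $\norm{w_u}_2\le1$.
Lemma~\ref{lem:est} then gives $\E\norm{\hat u-u}_2^2\le\rho^2k/20$.

We bound the Fisher information $\mathcal{I}(u)$ of the transcript of a protocol with cost $C$.
The score of one example is $(\zeta-\tanh\ip{u}{z})z$.
Given $z$, the scalar factor has mean zero and magnitude at most $2$.
By convexity, the score $Z_j$ of $S_j$ satisfies
\begin{equation*}
\E e^{\ip{v}{Z_j}}\le\big(\E\cosh(2\ip{v}{z})\big)^n\le e^{2n\norm{v}_2^2}\qquad\forall v\in\R^k.
\end{equation*}
Let $V_j=\E[Z_j\mid\Pi]$.
The Donsker--Varadhan inequality with $v=V_j/(4n)$ gives $\norm{V_j}_2^2\le8n\KL(P_{S_j\mid\Pi}\,\Vert\,P_{S_j})$.
The score of $\Pi$ is $\sum_jV_j$, and (P1) gives $\E\ip{V_i}{V_j}=\E\ip{Z_i}{Z_j}=0$ for $i\ne j$.
Therefore, $\tr\mathcal{I}(u)\le8nC$ by (P2).

For the prior with density $\prod_i\rho^{-1}\cos^2(\pi u_i/2\rho)$ on $[-\rho,\rho]^k$, the van Trees inequality \cite{GL} states that
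\begin{equation*}
\E\norm{\hat u-u}_2^2\ge\frac{k^2}{\E\tr\mathcal{I}(u)+\pi^2k/\rho^2}.
\end{equation*}
It follows that $8nC\ge(20-\pi^2)k/\rho^2$, so $C\ge Mk/1280^2$.
\end{proof}

The upper bounds can also be enforced on every run, at the price of a factor $O(\log N)$.
With $m'$ participating nodes, the number that send level $\ell$ is binomial with mean $m'\pi_\ell\ge1$.
By Chernoff's bound, it exceeds $6m'\pi_\ell+\log_2(NL)$ with probability at most $1/(NL)$.
Stopping and returning $w=0$ in that event adds at most $1/N$ to the risk.

In conclusion, quantizing differences from a hidden state attains the optimal communication cost of learning $\ell_1/\ell_q$-bounded linear models, up to logarithmic factors, for every fixed $q$.
Three limitations remain.
First, the constant in our risk bound is of order $q$, whereas it is of order $\sqrt q$ in \cite{ADFS}.
Second, each node reads all earlier messages.
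Relaying them along a path raises the first term to $\tilde O(m^{q/2+1})$, which is still below $m^{2q-1}$, but we do not know whether this is optimal without broadcast.
Third, the nodes work one after another, so the question of parallel speedup raised in \cite{ADFS} is not addressed here.

\end{document}
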